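# Reduced rank quantile regression with many predictors: The $n^{2/5}$ threshold for empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood for reduced rank quantile regression is studied when the number of predictors $p$ diverges, with $p\le n^{1/2-\kappa}$ for some $\kappa>0$. The number of responses and the rank $r$ are fixed, and the $r$ nonzero singular values stay away from zero. The predictors are an affine image of independent sub-Gaussian variables. The errors are independent of them and have regular densities. Maximization over the discontinuous estimating equations is shown to lower the rank statistic by $\{\Gamma+o_P(1)\}p^{4/3}n^{-1/3}$. The constant $\Gamma$ is positive when more than $r$ responses depend on the predictors. In that case Wilks' theorem holds if and only if $p=o(n^{2/5})$, and for $p\gg n^{2/5}$ the likelihood ratio confidence region has limiting coverage zero. The constant is a spin glass ground state energy and is found in closed form for $r=1$. Smoothing with bandwidth $n^{-1/4}$ restores Wilks' theorem over the whole range considered.

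*Keywords:* Diverging dimension; Empirical likelihood; Quantile regression; Rank test; Wilks' theorem

## 1. Introduction

Reduced rank regression goes back to Anderson (1951). It relates $q$ responses to $p$ predictors through
$$y=\alpha+B^{\mathrm T}x+e,\tag{1}$$
and saves parameters by requiring $\operatorname{rank}(B)\le r$. Feng et al. (2016) extended the method to conditional quantiles. They combined the estimating equations of quantile regression by empirical likelihood (Owen, 1988; Qin and Lawless, 1994), maximized under the rank constraint, and used the likelihood ratio to test the rank. These equations are discontinuous in the parameter. In fixed dimension the discontinuity has no first-order effect (Molanes López et al., 2009; Parente and Smith, 2011). A rank constraint is most useful, however, when $B$ has many entries.

In this paper we determine how many predictors the method can tolerate. We keep $q$ and $r$ fixed and let $p\to\infty$ with $p\le n^{1/2-\kappa}$. We assume that the standardized predictors have independent sub-Gaussian coordinates, that the errors are independent of them and have regular densities, and that the $r$th singular value stays away from zero. Under the null hypothesis, the rank statistic with $k=(p-r)(q-r)$ degrees of freedom then satisfies
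$$T_n=k+\sqrt{2k}\,Z_n-\{\Gamma+o_P(1)\}\,p^{4/3}n^{-1/3},\qquad Z_n\to_d N(0,1).$$
Apart from one degenerate configuration, $\Gamma>0$, so the chi-square approximation breaks down exactly at $p\asymp n^{2/5}$. For smoothed equations we show that the last term is absent. The failure is therefore caused by the discontinuity.

The exponent has an informal explanation. The constrained model is overidentified, so the Lagrange multiplier at the optimum has length of order $(p/n)^{1/2}$. Moving the parameter a distance $\delta$ changes about $n\delta$ residual signs. Choosing the best direction in about $p$ dimensions gains $(p/n)^{1/2}(pn\delta)^{1/2}=p\delta^{1/2}$ in log-likelihood, at a cost of $n\delta^2$. These balance at $\delta=(p/n)^{2/3}$, where both equal $p^{4/3}n^{-1/3}$.

Empirical likelihood in growing dimension was studied at the true parameter by Hjort et al. (2009) and Chen et al. (2009). Leng and Tang (2012) and Chang et al. (2015) gave sufficient growth conditions for maximization over smooth equations. The closest precedent for our mechanism is Hong and Li (2023), who showed that misspecified non-smooth GMM in fixed dimension has the cube root behavior of Kim and Pollard (1990). Here the model is correct, and sampling noise in many restrictions plays the role of misspecification. Franguridi et al. (2020) gave higher-order expansions for just-identified quantile equations. Smoothing is known to give higher-order refinements (Chen and Hall, 1993; Whang, 2006; Kaplan and Sun, 2017) and weaker sufficient conditions on $p$ in ordinary quantile regression (He et al., 2023). Our results give a range of $p$ in which the smoothed procedure is valid and the unsmoothed one is not.

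The Gaussian problem that defines $\Gamma$ is known in physics as a particle in a random potential (Mézard and Parisi, 1991; Fyodorov and Sommers, 2007; Klimovsky, 2012). We evaluate it with the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). The new step is the proof that this problem governs the likelihood ratio.

Section 2 gives the expansion and its consequences. Section 3 treats rank one and smoothed equations. Section 4 evaluates the limits in an example, and Section 5 discusses the scope of the results. The formal assumptions and all proofs are in Appendix A.

## 2. Empirical likelihood with a diverging number of predictors

Let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. from (1), where every $e_j$ has $\tau$th quantile zero and $1\le r<q$. The procedure is invariant under nonsingular affine maps of $x$, so we take $Ex=0$ and $\operatorname{Cov}(x)=I_p$. Write $\tilde x=(1,x^{\mathrm T})^{\mathrm T}$, and let $\theta=(\alpha^{\mathrm T};B)$ be the $(p+1)\times q$ matrix with $\alpha^{\mathrm T}$ stacked above $B$. With $\psi(t)=\tau-1\{t\le0\}$ applied coordinatewise, put
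$$g_i(\theta)=\tilde x_i\,\psi(y_i-\theta^{\mathrm T}\tilde x_i)^{\mathrm T},\qquad \bar g(\theta)=n^{-1}\sum_i g_i(\theta),$$
$$\ell(\theta)=-2\log\sup\Big\{\prod_i nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ \sum_i w_ig_i(\theta)=0\Big\},$$
with $\ell=\infty$ if no weights exist. If $\theta_0=(\alpha_0^{\mathrm T};B_0)$ is the true value, define
$$T_n=\inf_{\operatorname{rank}(B)\le r}\ell(\theta),\qquad R_n=\ell(\theta_0)-T_n.$$
Since $\ell$ takes finitely many values, the infimum is attained. Any minimizer $\hat\theta$ is a maximum empirical likelihood estimator (MELE). The rank test refers $T_n$ to $\chi^2_k$. The likelihood ratio confidence region refers $R_n$ to $\chi^2_d$, where $d=q+r(p+q-r)$.

We write $B_0=B_*+D$, where $B_*$ has rank $r$ and $n|D|^2=o(p)$. Here $|\cdot|$ is the Euclidean or Frobenius norm. The null hypothesis is $D=0$, and other values of $D$ are local alternatives. Assumptions (A1)–(A4) in Appendix A state these conditions and those of Section 1 precisely.

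Let $f_j$ be the density of $e_j$ at zero, $F=\operatorname{diag}(f_1,\dots,f_q)$ and $\Omega=\operatorname{Cov}\psi(e)$. Let the columns of the $q\times r$ matrix $V$ span the row space of $B_*$, normalized by $V^{\mathrm T}F\Omega^{-1}FV=I_r$. Denote the rows of $V$ by $v_j^{\mathrm T}$, and set
$$M=\Omega^{-1}-\Omega^{-1}FVV^{\mathrm T}F\Omega^{-1},\qquad \sigma_j=4(2/\pi)^{1/2}f_jM_{jj}.$$
Lévy's Brownian motion on $\mathbb R^m$ is the centered Gaussian process with $X(0)=0$ and $E\{X(u)-X(u')\}^2=|u-u'|$. For independent copies $X_1,\dots,X_q$, define
$$\Gamma_m=E\sup_{H\in\mathbb R^{m\times r}}\Big\{m^{-1/2}\sum_{j=1}^q\sigma_j^{1/2}X_j(Hv_j)-|H|^2\Big\}.\tag{2}$$

**Proposition 1.** *The limit $\Gamma=\lim_m\Gamma_m$ exists and is finite. It is positive if and only if $B_*$ has more than $r$ nonzero columns.*

Let the orthonormal columns of $U$ span the column space of $B_*$. The tangent space of the constraint is
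$$\mathcal T=\{(b^{\mathrm T};HV^{\mathrm T}+UK^{\mathrm T}):\ b\in\mathbb R^q,\ H\in\mathbb R^{p\times r},\ K\in\mathbb R^{q\times r}\},$$
and it has dimension $d$. With $\|A\|^2=\operatorname{tr}(A\Omega^{-1}A^{\mathrm T})$ and $h_*=(0;-D)$, put
$$\nu_n=n\min_{u\in\mathcal T}\|(h_*-u)F\|^2,\qquad \Delta_n=p^{4/3}n^{-1/3}.$$
Thus $\nu_n$ is the usual noncentrality parameter.

**Theorem 1.** *Under (A1)–(A4),*
$$T_n=k+\nu_n+\sqrt{2k}\,Z_n-\{\Gamma+o_P(1)\}\Delta_n,\qquad Z_n\to_dN(0,1).$$
*If $D=0$, then also*
$$R_n=d+\sqrt{2d}\,Z_n'+\{\Gamma+o_P(1)\}\Delta_n,\qquad Z_n'\to_dN(0,1).$$

Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$ point.

**Corollary 1.** *Assume (A1)–(A4), and let $B_*$ have more than $r$ nonzero columns.*

*(i) If $D=0$, then $\sup_t|P(T_n\le t)-P(\chi^2_k\le t)|\to0$ if and only if $p=o(n^{2/5})$. The same holds for $R_n$ and $\chi^2_d$.*

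*(ii) If $D=0$ and $p/n^{2/5}\to\gamma\in[0,\infty]$, the rejection probability of the nominal level $\alpha$ rank test and the coverage of the nominal $1-\alpha$ confidence region tend respectively to*
$$1-\Phi\Big(z_\alpha+\frac{\Gamma\gamma^{5/6}}{\sqrt{2(q-r)}}\Big)\qquad\text{and}\qquad\Phi\Big(z_\alpha-\frac{\Gamma\gamma^{5/6}}{\sqrt{2r}}\Big).$$

*(iii) If $p/n^{2/5}\to\infty$, the power of the rank test tends to zero when $\limsup\nu_n/\Delta_n<\Gamma$, and to one when $\liminf\nu_n/\Delta_n>\Gamma$.*

The same constant gives the exact size of the Bahadur remainder. Let $\tilde\theta=\theta_0+\arg\min_{u\in\mathcal T}\|\bar g(\theta_0)-uF\|$ be the efficient linear approximation to the MELE.

**Theorem 2.** *Assume (A1)–(A4), $D=0$ and $p\ge n^{1/3}$. Then every MELE satisfies*
$$\|(\hat\theta-\tilde\theta)F\|^2=\{\Gamma/3+o_P(1)\}(p/n)^{4/3}.$$

## 3. Rank one and smoothed quantile regression

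### 3.1. The value of the constant

**Theorem 3.** *The constant in Proposition 1 satisfies*
$$\frac98\max_{|b|=1}\Big(\sum_j\sigma_j|v_j^{\mathrm T}b|\Big)^{2/3}\le\Gamma\le\frac98\Big(r\sum_j\sigma_j|v_j|\Big)^{2/3}.$$
*For $r=1$ the bounds agree, and*
$$\Gamma=\frac{9}{(16\pi)^{1/3}}\Big(\sum_{j=1}^qf_jM_{jj}|v_j|\Big)^{2/3}.$$

For example, suppose that $r=1$, the errors of the $q$ responses are i.i.d., and the columns of $B_*$ are equal. The error density then cancels, and
$$\Gamma=9\Big\{\frac{(q-1)^2}{16\pi q\,\tau(1-\tau)}\Big\}^{1/3}.\tag{3}$$

### 3.2. Smoothed estimating equations

Let $a=n^{-1/4}$. Let $\psi_a$ be the continuous function that agrees with $\psi$ outside $[-a,a]$ and is linear on $[-a,a]$. Define $T_n^a$ and $R_n^a$ by using $\psi_a$ in place of $\psi$ in $g_i$.

**Theorem 4.** *Under (A1)–(A4), $(T_n^a-k-\nu_n)/\sqrt{2k}\to_dN(0,1)$. If $D=0$, then also $(R_n^a-d)/\sqrt{2d}\to_dN(0,1)$.*

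In the setting of Corollary 1(iii), consider alternatives with $\sqrt p\ll\nu_n\ll\Delta_n$. The smoothed test detects them with probability tending to one, and the unsmoothed test with probability tending to zero.

## 4. Numerical illustration

Take median regression with $q=2$ in (3), so that $\Gamma=9/(8\pi)^{1/3}\approx3.07$. Table 1 evaluates the formulas of Corollary 1(ii). The entries are limits, not simulation results.

**Table 1.** Limiting behavior when $p\sim\gamma n^{2/5}$.

| $\gamma$ | 0 | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|---|
| Null rejection rate of the 5% test | 0.050 | 0.025 | 0.010 | 0.002 | <0.001 | <0.001 |
| Coverage of the 95% region | 0.95 | 0.91 | 0.83 | 0.66 | 0.30 | 0.01 |

For the smoothed procedure the limits are 0.05 and 0.95 in every column.

## 5. Discussion

When the parameters and the overidentifying restrictions both grow in number, the maximizer can exploit the jumps of the criterion enough to change first-order inference. Under our assumptions this begins at $p\asymp n^{2/5}$, and smoothing prevents it.

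The results concern the global maximizer. They do not cover heteroskedastic errors, a growing number of responses, or $p$ of order $\sqrt n$ and above. For $r\ge2$ the constant is characterized by (2) and bounded in Theorem 3, but we have no closed form.

## Appendix A. Assumptions and proofs

### A.1. Assumptions, notation and tools

**(A1)** After a nonsingular affine transformation, the coordinates of $x$ are independent, with mean zero, variance one and uniformly bounded sub-Gaussian norms. All parameters refer to these coordinates.

**(A2)** The error $e$ is independent of $x$, and its law does not depend on $n$. Each $e_j$ has $P(e_j\le0)=\tau$ and a Lipschitz density with $f_j>0$. Each pair $(e_j,e_l)$, $j\ne l$, has a bounded density. The matrix $\Omega$ is nonsingular.

**(A3)** $B_0=B_*+D$ with $n|D|^2=o(p)$. The matrix $B_*$ has rank $r$, its row space does not depend on $n$, and its $r$th singular value is bounded away from zero.

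**(A4)** The numbers $1\le r<q$ and $\tau\in(0,1)$ are fixed, $p\to\infty$, and $p\le n^{1/2-\kappa}$ for some $\kappa>0$.

Constants $c,C>0$ may change from line to line, and "whp" means with probability tending to one. We write $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $P_n$ for the empirical measure. Put
$$L=\log n,\qquad a=n^{-1/4},\qquad\rho=L(p/n)^{1/2},\qquad b_n=1+L^2pa.$$
By (A4), $L^C\rho=o(a)$, $L^C\rho\sqrt p\to0$ and $b_n=o(\sqrt p)$. If $p\ge n^{1/3}$, then also $b_n=o(\Delta_n)$.

Besides Dudley's entropy bound and Gaussian concentration, we use three known results.

**(T1)** (Chatterjee, 2005a.) Let two Gaussian vectors in $\mathbb R^J$ have equal means and increment variances $d_{ij}$ and $d'_{ij}$. Their expected maxima differ by at most $(\log J\max|d_{ij}-d'_{ij}|)^{1/2}$. If $d_{ij}\le d'_{ij}$ for all $i,j$, the first expected maximum is at most the second.

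**(T2)** Let a class of functions be bounded by $G$, with $L_2$ covering numbers at radius $\eta G$ at most $(C/\eta)^{Cp}$ under every probability measure. Then whp, for all $\phi$ in the class,
$$|(P_n-P)\phi|\le C\{(pL\,P\phi^2/n)^{1/2}+GpL/n\}.$$
This follows from Corollary 5.1 of Chernozhukov et al. (2014) and Talagrand's inequality, applied on dyadic ranges of $P\phi^2$. The entropy condition holds for sums and products of boundedly many bounded monotone functions of affine forms in $(x,e)$, since each factor ranges over a VC-subgraph class of index $O(p)$.

**(T3)** (Chen and Sen, 2017, Theorem 1; Jagannath and Tobasco, 2017.) Let $K$ be a polynomial of degree at least two with nonnegative coefficients. Let $X$ be centered Gaussian on the unit sphere of $\mathbb R^m$, with covariance $K(u^{\mathrm T}u')$. Then
$$m^{-1/2}E\sup X\to\inf_\varphi\frac12\Big\{K'(0)\varphi(0)+\int_0^1\Big(K''\varphi+\frac1\varphi\Big)\Big\},$$
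where $\varphi$ ranges over continuous, positive, nonincreasing, concave functions on $[0,1]$. In these references the linear term is a deterministic external field of squared strength $K'(0)$. That form is equivalent by rotation invariance and the law of large numbers.

### A.2. Gaussian suprema

Consider a Euclidean space of dimension at most $Cp$ and a quadratic form with $c|w|^2\le\mathcal Q(w)\le C|w|^2$. Call a seminorm $N\le C|\cdot|$ *admissible* if some centered Gaussian process has $X_N(0)=0$ and $E\{X_N(w)-X_N(w')\}^2=N(w-w')$. Put
$$\Psi(N,\mathcal S)=E\sup_{w\in\mathcal S}\{p^{-1/2}X_N(w)-\mathcal Q(w)\}.$$

**Lemma 1.** *Let $N,N'$ be admissible and $0<\eta\le1\le R$.*

*(a) If $\mathcal S$ is a subspace, then $\Psi\le C$, and restricting to $|w|\le R$ lowers $\Psi$ by at most $C/R$. If $\dim\mathcal S$ is bounded, then $\Psi\to0$ as $p\to\infty$.*

*(b) If $\mathcal S\subset\{|w|\le R\}$, passing to an $\eta$-net lowers $\Psi$ by at most $C\{\eta\log(3R/\eta)\}^{1/2}+CR\eta$.*

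*(c) If $\mathcal S$ is a subspace and $|N-N'|\le\eta|\cdot|$, then $|\Psi(N,\mathcal S)-\Psi(N',\mathcal S)|\le C\eta^{1/3}$.*

*(d) Suppose each $w\in\mathcal S$ equals $w'+w''$ with $w'\in\mathcal S'$, $w''\in\mathcal S''$ and $\mathcal Q(w)=\mathcal Q(w')+\mathcal Q(w'')$. Then $\Psi(N,\mathcal S)\le\Psi(N,\mathcal S')+\Psi(N,\mathcal S'')$.*

**Proof.** On an $m$-dimensional subspace, Dudley's bound and concentration give $E\sup_{|w|\le s}X_N(w)^2\le Cms$. Since $(z-cs^2)_+\le z^2/(4cs^2)$, the shell $s\le|w|\le2s$ contributes at most $C/s$. Summing over dyadic $s\ge R$ gives $C/R$. The ball $|w|\le R$ contributes at most $C(mR/p)^{1/2}$. This proves (a).

Part (b) is Dudley's bound for the modulus of continuity. For (c), use (T1) to compare $X_N$ with $X_{N'}+\eta^{1/2}X$, where $X$ is an independent Lévy Brownian motion. The error is at most $C(\eta R)^{1/2}+C/R$. Take $R=\eta^{-1/3}$ and use symmetry. For (d), the triangle inequality for $N$ allows us to apply (T1) with $X_N'(w')+X_N''(w'')$, a sum of independent copies. ∎

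**Proof of Proposition 1.** Let $N_0(H)=\sum_j\sigma_j|Hv_j|$. After rescaling $H$ by $\sqrt m$, the quantity $m\Gamma_m$ is the expected supremum of a process with increment variance $\sqrt m\,N_0$, minus $|H|^2$. Split $H$ into blocks of $m_1$ and $m_2$ rows. The Cauchy–Schwarz inequality gives
$$\sqrt m\,N_0(H)\ge\sqrt{m_1}\,N_0(H_1)+\sqrt{m_2}\,N_0(H_2).$$
By (T1), $m\Gamma_m$ is superadditive, as in Guerra and Toninelli (2002). Hence $\Gamma_m\to\sup_m\Gamma_m$, which is finite by Lemma 1(a). It is positive exactly when $M_{jj}v_j\ne0$ for some $j$, since then $\Gamma_1>0$ and otherwise $N_0=0$.

The matrix $M$ is positive semidefinite, and its kernel is the column space of $FV$. So $M_{jj}=0$ exactly when the $j$th coordinate vector lies in the column space of $V$. This holds for all $j$ with $v_j\ne0$ exactly when there are only $r$ such indices. Finally, $v_j\ne0$ exactly when column $j$ of $B_*$ is nonzero. ∎

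**Proof of Theorem 3.** On the unit sphere, Lévy's Brownian motion has covariance $K(u^{\mathrm T}u')$ with $K(s)=1-\{(1-s)/2\}^{1/2}$. The Taylor coefficients of $K$ are nonnegative and summable. Also
$$K''(s)=2^{-5/2}(1-s)^{-3/2},\qquad K'(2/3)=\tfrac23K''(2/3).$$
Let $\chi(s)=\int_0^sK''(\max\{t,2/3\})\,dt$. On $[0,2/3]$ this is a tangent line of the convex function $K'$, and beyond $2/3$ it equals $K'$. Thus $\chi\le K'$. We claim that
$$m^{-1/2}E\sup_{|u|=1}X(u)\to A_0:=\int_0^1\sqrt{\chi'}=(27/2)^{1/4}.\tag{4}$$

Let $K_J$ be the Taylor polynomial of degree $J$. The process with covariance $K-K_J$ has increments dominated by those of $X$, and its variance tends to zero. By Dudley's bound, its expected supremum divided by $\sqrt m$ tends to zero as $J\to\infty$, uniformly in $m$. It therefore suffices to show that the infimum in (T3) for $K_J$ tends to $A_0$.

The function $(\chi')^{-1/2}$ is concave and nonincreasing. Take $\varphi=(\chi')^{-1/2}+\eta$, let $\eta\downarrow0$, and then use $K_J''\le K''$ and $K'(2/3)=\frac23K''(2/3)$. This bounds the infimum above by $A_0$.

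Conversely, $\chi_\eta(s)=(1-\eta)\chi(\min\{s,1-\eta\})$ is at most $K_J'(s)$ on $[0,1]$ for large $J$. For every allowed $\varphi$, integration by parts gives
$$K_J'(0)\varphi(0)+\int K_J''\varphi=K_J'(1)\varphi(1)-\int K_J'\varphi'\ge\chi_\eta(1)\varphi(1)-\int\chi_\eta\varphi'=\int\chi_\eta'\varphi.$$
By the arithmetic–geometric mean inequality, the infimum is at least $\int(\chi_\eta')^{1/2}$. This tends to $A_0$ as $\eta\downarrow0$, proving (4).

On the sphere of radius $s$ the limit is $A_0\sqrt s$, and the normalized supremum has variance at most $s/m$. Lemma 1(a) and (b) reduce the whole space to finitely many radii, with arbitrarily small error uniformly in $m$. Hence
$$E\sup_{u\in\mathbb R^m}\{m^{-1/2}X(u)-|u|^2\}\to\max_{s\ge0}(A_0\sqrt s-s^2)=9/8.$$
By self-similarity, multiplying the increment variance by $\sigma$ multiplies this value by $\sigma^{2/3}$. Restricting (2) to $H=ub^{\mathrm T}$ gives the lower bound. Applying (T1) in dimension $mr$, with $N_0(H)\le|H|\sum_j\sigma_j|v_j|$, gives the upper bound. ∎

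### A.3. Reduction to a local problem

This subsection applies to both $\psi$ and $\psi_a$. We regard $g$ and $\ell$ as functions of $h=\theta-\theta_0$, whose columns are $h_j$. Write
$$\bar g(h)=\bar g(0)+\mu(h)+W(h),\qquad\mu(h)=P\{g(h)-g(0)\},\qquad W(h)=(P_n-P)\{g(h)-g(0)\}.$$
Linear forms in $\tilde x$ with unit coefficient vectors have bounded moments of every order. Together with (A2), this gives
$$\mu(h)=-hF+O(|h|^2+a|h|),\qquad|\mu(h)-\mu(h')|\le C|h-h'|,\qquad|Pg(0)|\le Ca^2.\tag{5}$$
Also $|\bar g(0)|=O_P\{(p/n)^{1/2}\}$.

Call an observation *near* if $I=1\{\min_j|e_j|\le2a\}$ equals one, and *far* otherwise. Then $\pi_n=P(I=1)\asymp a$. Put $\omega(t)=\min(1,t^{1/2})$ for $\psi$, and $\omega(t)=\min(1,t^{1/2},ta^{-1/2})$ for $\psi_a$.

**Lemma 2.** *The following hold simultaneously whp.*

*(a) $|W(h)-W(h')|\le C\{(pL/n)^{1/2}\omega(|h-h'|)+pL^2/n\}$ for all $h,h'$.*

*(b) $|(P_n-P)[(1-I)\{g(h)-g(0)\}]|\le CpL^2/n$ for $|h|\le3\rho$.*

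*(c) For $|\lambda|=1$ and all $h$,*
$$\max_i|\langle\lambda,g_i(h)\rangle|\le C(pL)^{1/2},\qquad P_n\langle\lambda,g(h)\rangle^2\le C,\qquad P_n|\langle\lambda,g(h)\rangle|^3\le CL.$$
*If $|h|\le3\rho$, then also $|P_n\langle\lambda,g(h)\rangle^2-\operatorname{tr}(\lambda\Omega\lambda^{\mathrm T})|\le Ca$.*

**Proof.** By Theorem 4.6.1 of Vershynin (2018) and a union bound, whp the design matrix has squared operator norm at most $Cn$, and every submatrix with $s$ rows has squared norm at most $C(p+sL)$. By (T2), for each $|v|\le1$ at most $CpL$ indices have $|v^{\mathrm T}\tilde x_i|>L$. Therefore
$$\sup_{|v|\le1}\sum_i(v^{\mathrm T}\tilde x_i)^2\,1\{|v^{\mathrm T}\tilde x_i|>L\}\le CpL^2.\tag{6}$$
These facts give the first three bounds in (c).

Let $[s]_L$ denote $s$ clipped to $[-L,L]$. By (6) and the sub-Gaussian tails, clipping the weights $v^{\mathrm T}\tilde x$ changes the remaining averages and expectations by $O(pL^2/n)$. We can then apply (T2).

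For (a), both score functions are monotone with total variation one, and $\psi_a$ is $(2a)^{-1}$-Lipschitz. Conditioning on $x$ gives, for either score,
$$E(v^{\mathrm T}\tilde x)^2\{\psi(e_j-h_j^{\mathrm T}\tilde x)-\psi(e_j-h_j'^{\mathrm T}\tilde x)\}^2\le C\omega(|h-h'|)^2.$$
For (b), a far observation contributes only if $\max_j|h_j^{\mathrm T}\tilde x|>a$. This has probability at most $C\exp(-cn^\kappa/L^2)$. For the last part of (c), the expectation is $\operatorname{tr}(\lambda\Omega\lambda^{\mathrm T})+O(\rho+a)$ and the deviation from it is $O(\rho)$. ∎

**Lemma 3.** *Whp, $|\ell(h)-n\|\bar g(h)\|^2|\le Cb_n$ for all $|h|\le3\rho$, and $\ell(h)\ge cL^2p$ for all $|h|\ge\rho$.*

**Proof.** By Lagrange duality, $\ell(h)\ge2\sum_i\log(1+\langle\lambda,g_i(h)\rangle)$ whenever the logarithms are defined. Equality holds at an interior maximizer of this concave function.

For $|h|\le3\rho$ we have $|\bar g(h)|\le C\rho$. For any fixed $C_1$ and $|\lambda|\le C_1\rho$, Lemma 2(c) shows that $\max_i|\langle\lambda,g_i(h)\rangle|\to0$. It also shows that the dual function equals
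$$2n\langle\lambda,\bar g(h)\rangle-n\operatorname{tr}(\lambda\Omega\lambda^{\mathrm T})+O(na\rho^2+nL\rho^3).$$
For large $C_1$ this is negative on $|\lambda|=C_1\rho$, so the maximizer is interior. Maximizing the quadratic proves the first claim.

For a unit matrix $v$, the function $t\mapsto-\langle v,\mu(tv)\rangle$ is nondecreasing. By (5) it is at least $c\rho$ at $t=\rho$. With Lemma 2(a), this gives $|\bar g(h)|\ge c\rho$ for all $|h|\ge\rho$. Take $\lambda=c_1\rho\,\bar g(h)/|\bar g(h)|$ with $c_1$ small, and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. We obtain $\ell(h)\ge cn\rho^2$. ∎

**Lemma 4.** *Let $\Pi$ be a deterministic projection of rank $m\asymp p$, orthogonal for $\|\cdot\|$. Let $A$ be deterministic with $n|A|^2=o(p)$. Then*
$$\{n\|\Pi(\bar g(0)+A)\|^2-m-n\|\Pi A\|^2\}/\sqrt{2m}\to_dN(0,1).$$

**Proof.** By (5), absorbing $Pg(0)$ into $A$ changes $n\|\Pi A\|^2$ by $o(\sqrt p)$. Let $s_i$ be the vector of orthonormal coordinates of $\Pi\{g_i(0)-Pg(0)\}$. Its covariance is $I_m+O(a)$ in operator norm. The cross term with $A$ has variance $o(p)$. The diagonal term $n^{-1}\sum|s_i|^2$ has mean $m+o(\sqrt p)$ and variance $O(p^2/n)$.

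The remaining term is $2n^{-1}\sum_{i<l}s_i^{\mathrm T}s_l$. By Theorem 1 of Hall (1984), it is asymptotically normal with variance $2E(s_1^{\mathrm T}s_2)^2\sim2m$, provided
$$\operatorname{tr}\{\operatorname{Cov}(s_1)^4\}+n^{-1}E(s_1^{\mathrm T}s_2)^4=o(m^2).$$
The left side is $O(p+p^2/n)$. ∎

We now construct a center and a multiplier from the far observations alone. Let $\mathcal F$ be generated by $I_1,\dots,I_n$ and the far observations. Given $\mathcal F$, the $n_1=\sum I_i$ near observations are i.i.d. from $P'=P(\cdot\mid I=1)$, and their predictors keep the original law. Define the $\mathcal F$-measurable quantities
$$\xi=(P_n-P)\{(1-I)g(0)\},\qquad h^\circ=\arg\min_{h\in h_*+\mathcal T}\|\xi-hF\|,\qquad\lambda^\circ=(\xi-h^\circ F)\Omega^{-1}.$$
Each has norm $O_P\{(p/n)^{1/2}\}$. The omitted part $\xi'=\bar g(0)-\xi$ satisfies $nE|\xi'|^2\le Cb_n$. Put $\mathcal U=\{u\in\mathcal T:|u|\le2\rho\}$ and
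$$Q_n=n\min_{h\in h_*+\mathcal T}\|\bar g(0)-hF\|^2,\qquad Y(u)=-2n\langle\lambda^\circ,W(h^\circ+u)-W(h^\circ)\rangle.$$
By Lemma 2(a), whp
$$|Y(u)-Y(u')|\le L^Cp\{\omega(|u-u'|)+(p/n)^{1/2}\}.\tag{7}$$

**Lemma 5.** *(a) $T_n=\inf_{\mathcal U}\ell(h^\circ+u)+O_P(b_n)$. For any MELE, whp $\hat\theta-\theta_0$ is within $C\rho^2$ of a point $h^\circ+\hat u$, with $\hat u\in\mathcal U$ and $|\ell(h^\circ+\hat u)-T_n|\le Cb_n$.*

*(b) For fixed $\eta\in(0,1)$, uniformly in $u\in\mathcal U$,*
$$\big|\ell(h^\circ+u)-Q_n+Y(u)-n\|uF\|^2\big|\le\eta\,n\|uF\|^2+O_P(b_n).$$

**Proof.** (a) The point $h_*$ satisfies the rank constraint, lies in $h^\circ+\mathcal U$ whp, and has $\ell(h_*)=O_P(p)$. By Lemma 3, both infima may be restricted to $|h|<\rho$.

In the singular bases of $B_*$, let $S$ be its nonzero block. A small perturbation with blocks $E_{il}$ keeps the rank at most $r$ exactly when $E_{22}=E_{21}(S+E_{11})^{-1}E_{12}$. The tangent space is given by $E_{22}=0$. Thus every point with $|h|<\rho$ in the constraint set or in $h_*+\mathcal T$ is within $C\rho^2$ of the other set. By (5) and Lemma 2(a), such a displacement changes $\bar g$ by at most $L^Cp/n$. By Lemma 3 it changes $\ell$ by $O(b_n)$.

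(b) Put $h=h^\circ+u$ and $A=\xi-h^\circ F$. By (5) and Lemma 3,
$$\ell(h)=n\|A+\xi'-uF+W(h)\|^2+O_P(b_n).$$
The matrix $A$ is orthogonal to $\mathcal TF$. Both $n|\xi'|^2$ and $n\sup_{|h|\le3\rho}|W(h)|^2$ are $O_P(b_n)$. In particular $n\|A+\xi'\|^2=Q_n+O_P(b_n)$. The cross term between $uF$ and $\xi'+W(h)$ is at most $\eta n\|uF\|^2+O_P(b_n)$ in absolute value.

It remains to bound $n\langle\lambda^\circ,W(h^\circ)\rangle$. Its far part is $O_P(b_n)$ by Lemma 2(b). With $\phi=\langle\lambda^\circ,g(h^\circ)-g(0)\rangle$, its near part is
$$\sum_{I_i=1}(\phi_i-P'\phi)+(n_1-n\pi_n)P'\phi.$$
Given $\mathcal F$, the function $\phi$ is fixed and $P'\phi^2\le C|\lambda^\circ|^2$. Both terms are therefore $O_P\{(pa)^{1/2}\}=O_P(b_n)$. ∎

Define $S_n(t)=\sup_{u\in\mathcal U}\{Y(u)-tn\|uF\|^2\}\ge0$. Lemma 5 gives, for fixed $\eta\in(0,1)$,
$$S_n(1+\eta)-O_P(b_n)\le Q_n-T_n\le S_n(1-\eta)+O_P(b_n).\tag{8}$$

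### A.4. The local problem

**Lemma 6.** *For the unsmoothed equations with $p\ge n^{1/3}$, and every fixed $t>0$, we have $S_n(t)/\Delta_n\to_Pt^{-1/3}\Gamma$.*

**Proof.** Put $\delta=(p/n)^{2/3}$ and $\varepsilon=(p/n)^{1/6}$, so that $\Delta_n=n\delta^2=p\delta^{1/2}$. Let $\mathcal Q(w)=t\|wF\|^2$. Call a quantity *negligible* if it is $O(n^{-c})$ for some $c>0$.

*Step 1: the multiplier.* Let $\xi_1$ consist of the last $p$ rows of $\xi$. Computing the projection gives
$$\Lambda:=(n/p)^{1/2}\lambda^\circ=(n/p)^{1/2}\big(0;\,(I_p-UU^{\mathrm T})(\xi_1+DF)M\big).$$
Put $\Lambda^0=(n/p)^{1/2}(0;\xi_1M)$. Then $|\Lambda-\Lambda^0|=o_P(1)$, by (A3) and $nE|U^{\mathrm T}\xi_1|^2\le C$. Given the errors, the rows of $\sqrt n\,\xi_1$ are independent, centered and uniformly sub-Gaussian. Their common covariance tends to $\Omega$ in probability, and $M\Omega M=M$. Hence, on an $\mathcal F$-measurable event of probability tending to one,
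$$|\Lambda-\Lambda^0|=o(1),\qquad|\Lambda^0_j|^2=M_{jj}+o(1),\qquad\max_{l,j}|\Lambda^0_{lj}|\le Lp^{-1/2},\tag{9}$$
and also $|h^\circ|\le\rho$ and $|n_1-n\pi_n|\le L(n\pi_n)^{1/2}$. Expectations below are conditional on $\mathcal F$, and bounds are uniform on this event.

*Step 2: a sum of independent processes.* Write $u=\delta w$. By (7), the increments of $Y(\delta w)/\Delta_n$ are at most $L^C(|w-w'|^{1/2}+\varepsilon)$. So $Y(\delta w)/\Delta_n-\mathcal Q(w)$ is negative outside a ball of radius $L^C$ in $\mathcal T$. This ball lies inside $\mathcal U/\delta$. With negligible error we replace it by an $n^{-1}$-net $\mathcal H$ containing zero, with $\log|\mathcal H|\le CpL$.

Define
$$\phi_w=\sum_j[\Lambda_j^{\mathrm T}\tilde x]_L\big(1\{e_j\le\tilde x^{\mathrm T}(h_j^\circ+\delta w_j)\}-1\{e_j\le\tilde x^{\mathrm T}h_j^\circ\}\big).$$
Without the clipping, $Y(\delta w)/\Delta_n$ equals $(2\varepsilon/p)\,n(P_n-P)\phi_w$. Clipping and removing the far part cost at most $L^C\varepsilon$, as in (6) and Lemma 2(b). For near $i$, let
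$$\zeta_i(w)=(2\varepsilon/p)\{\phi_w(x_i,e_i)-P'\phi_w\}.$$
Since $|P'\phi_w|\le L^C\delta/\pi_n$, the recentering error $(2\varepsilon/p)|n_1-n\pi_n||P'\phi_w|$ is at most $L^C\{\delta/(p\pi_n)\}^{1/2}$. The ratio $\delta/\pi_n$ is negligible. Therefore
$$S_n(t)/\Delta_n=\max_{w\in\mathcal H}\Big\{\sum_i\zeta_i(w)-\mathcal Q(w)\Big\}+o_P(1).\tag{10}$$

Put
$$N_\Lambda(w)=4\sum_jf_j\,E\{(\Lambda_j^{\mathrm T}\tilde x)^2|w_j^{\mathrm T}\tilde x|\}.$$
This seminorm is admissible, being a mixture of increment variances of one-dimensional Brownian motions. Expand $P(\phi_w-\phi_{w'})^2$. Because the densities are Lipschitz, the diagonal terms sum to $\delta\{N_\Lambda(w-w')/4+O(L^C\rho)\}$. Because the bivariate densities are bounded, the cross terms are $O(L^C\delta^2)$. The event $I=0$ contributes less than any power of $n^{-1}$.

Now $(2\varepsilon/p)^2=4/(pn\delta)$, and both $n_1/(n\pi_n)-1$ and $\delta/\pi_n$ are negligible. Thus, uniformly on $\mathcal H$,
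$$|\zeta_i(w)|\le CL\varepsilon/p,\qquad p\sum_iE\{\zeta_i(w)-\zeta_i(w')\}^2=N_\Lambda(w-w')+O(n^{-c}).\tag{11}$$
In particular $n_1\max_wE\zeta_i(w)^2\le L^C/p$.

*Step 3: Gaussian replacement.* We use Lindeberg's method with a soft maximum, as in Chatterjee (2005b). Put $\beta=p\varepsilon^{-1/3}$ and
$$G(z)=\beta^{-1}\log\sum_{w\in\mathcal H}\exp[\beta\{z(w)-\mathcal Q(w)\}].$$
This differs from the maximum by at most $CL\varepsilon^{1/3}$. Let $\mathrm{Av}_z$ denote averaging over $w$ with weights proportional to the summands. For a direction $\zeta$,
$$\Big|\frac{d^3}{ds^3}G(z+s\zeta)\Big|\le8\beta^2\,\mathrm{Av}_{z+s\zeta}|\zeta|^3\le8\beta^2e^{2\beta|s|\max|\zeta|}\,\mathrm{Av}_z|\zeta|^3 .$$
By (11), $\beta\max|\zeta_i|\to0$.

Replace the $\zeta_i$ one at a time by $\gamma_i\zeta_i$, where the $\gamma_i$ are independent standard normal variables. The first two moments agree. The sum $z$ of the other terms is independent of $\zeta_i$, so $E\,\mathrm{Av}_z|\zeta_i|^3\le\max_wE|\zeta_i(w)|^3$. The total change in $EG$ is therefore at most
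$$C\beta^2n_1\max_wE|\zeta_i(w)|^3\le L^C\beta^2\varepsilon/p^2=L^C\varepsilon^{1/3}.$$
Similarly $|G(z+\zeta_i)-G(z)|\le C\,\mathrm{Av}_z|\zeta_i|$. The Efron–Stein inequality then gives $\operatorname{Var}G(\sum_i\zeta_i)\le L^C/p$.

Given all the data, $\sum_i\gamma_i\zeta_i$ is Gaussian, with increment variances $\sum_i\{\zeta_i(w)-\zeta_i(w')\}^2$. By (11), Bernstein's inequality and a union bound over $\mathcal H^2$, their maximal deviation from their means has expectation at most $L^C\varepsilon/p$. Now (T1) and (11) replace this process by $p^{-1/2}X_{N_\Lambda}$, with negligible error in the expected maximum. With (10) and Lemma 1(a) and (b), we obtain
$$S_n(t)/\Delta_n=\Psi(N_\Lambda,\mathcal T)+o_P(1).$$

*Step 4: removing the law of the predictors.* The subspace $\mathcal T_0=\{(0;HV^{\mathrm T})\}$ has bounded codimension in $\mathcal T$, and $\mathcal Q=t|H|^2$ on it. Apply Lemma 1(d) and (a) to its $\mathcal Q$-orthogonal complement. Then apply Lemma 1(c), using $|N_\Lambda-N_{\Lambda^0}|\le C|\Lambda-\Lambda^0||\cdot|$. This gives
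$$\Psi(N_\Lambda,\mathcal T)=\Psi(N_{\Lambda^0},\mathcal T_0)+o(1).$$

Let $\mathcal S'$ consist of the $H$ with $|H|\le L$ whose rows all have norm at most $p^{-1/4}$. Let $\mathcal S''$ consist of those with $|H|\le L$ and at most $L^2\sqrt p$ nonzero rows. Every $H$ with $|H|\le L$ splits, by rows, into an element of each set. Dudley's bound gives $\Psi(N,\mathcal S'')\le L^Cp^{-1/4}$. Hence, by Lemma 1(a) and (d), every admissible $N$ satisfies
$$\Psi(N,\mathcal T_0)=\Psi(N,\mathcal S')+o(1).\tag{12}$$

Let $N^G$ be $N_{\Lambda^0}$ computed with standard normal $x$. We compare the two on differences of elements of $\mathcal S'$. Replace $s^2|y|$ by $s^2(y^2+\eta^2)^{1/2}$, whose third derivatives are at most $C\eta^{-2}(1+s^2)$. By (9), all coefficients in the two linear forms are $O(p^{-1/4})$. Replacing the coordinates of $x$ by normal ones in turn gives
$$|N_{\Lambda^0}-N^G|\le L^C(\eta+\eta^{-2}p^{-1/4}),$$
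which is negligible for $\eta=p^{-1/12}$. Apply (T1) on an $n^{-1}$-net of $\mathcal S'$, then Lemma 1(b) and (12). We get $\Psi(N_{\Lambda^0},\mathcal T_0)=\Psi(N^G,\mathcal T_0)+o(1)$.

Finally, restrict the columns of $H$ to a $(p-q)$-dimensional subspace orthogonal to the columns of $\xi_1M$. This restriction has bounded codimension, so it changes $\Psi$ by $o(1)$. The two normal linear forms are now independent, and
$$N^G=4(2/\pi)^{1/2}\sum_jf_j|\Lambda_j^0|^2\,|Hv_j|.$$
By (9), Lemma 1(c) and the rescaling $H\mapsto t^{-2/3}H$, the value of $\Psi$ is $t^{-1/3}\Gamma_{p-q}+o(1)$. Proposition 1 completes the proof. ∎

### A.5. Proofs of the statistical results

**Proof of Theorem 1.** Along indices with $p\ge n^{1/3}$, use Lemma 6 in (8) and let $\eta\downarrow0$. This gives $Q_n-T_n=\{\Gamma+o_P(1)\}\Delta_n$.

Along indices with $p<n^{1/3}$, (7) gives $S_n(t)\le L^C\Delta_n$ whp, and $L^C\Delta_n=o(\sqrt p)$. In both cases,
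$$T_n=Q_n-\{\Gamma+o_P(1)\}\Delta_n+o_P(\sqrt p).$$
Apply Lemma 4 to $Q_n$, with $A=-h_*F$ and the projection onto $(\mathcal TF)^\perp$, which has rank $k$. If $D=0$, Lemma 3 gives $\ell(0)-Q_n=n\|\Pi\bar g(0)\|^2+O_P(b_n)$, where $\Pi$ projects onto $\mathcal TF$. Lemma 4 with $m=d$ gives the second assertion. ∎

**Proof of Corollary 1.** We have $\Delta_n/\sqrt p=(p/n^{2/5})^{5/6}$, $k\sim(q-r)p$ and $d\sim rp$. Also $(\chi^2_m-m)/\sqrt{2m}\to_dN(0,1)$, and $\Gamma>0$ by Proposition 1. Parts (ii) and (iii) follow from Theorem 1. Part (i) follows by passing to subsequences on which $p/n^{2/5}$ converges in $[0,\infty]$. ∎

**Proof of Theorem 2.** Take $\hat u$ from Lemma 5(a), and put $s_n=n\|\hat uF\|^2/\Delta_n$. For fixed $\eta\in(0,1)$ and $t>0$, Lemmas 5 and 6 give
$$Y(\hat u)/\Delta_n-(1-\eta)s_n\ge\Gamma-o_P(1),\qquad Y(\hat u)/\Delta_n-ts_n\le t^{-1/3}\Gamma+o_P(1).$$
Hence $(t-1+\eta)s_n\ge(1-t^{-1/3})\Gamma-o_P(1)$. Let $\eta\downarrow0$, and then let $t\to1$ from each side. This yields $s_n\to_P\Gamma/3$. Finally, $n|\tilde\theta-\theta_0-h^\circ|^2\le Cn|\xi'|^2=o_P(\Delta_n)$ and $n\rho^4\to0$. ∎

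**Proof of Theorem 4.** For $\psi_a$ we may use $\omega(t)\le ta^{-1/2}$ in (7). Maximizing the resulting quadratic gives, whp,
$$S_n(t)\le L^C\{p^2/(na)+p(p/n)^{1/2}\}=O(b_n).$$
By (8), $T_n^a=Q_n+o_P(\sqrt p)$. Lemmas 3 and 4 now apply as in the proof of Theorem 1. ∎
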